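# Strong uniform consistency and minimax rates for a repulsive pairwise interaction function when the activity is an unknown function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise interaction point process is specified by an activity $\beta$ and an interaction function $G$. We estimate $G$ uniformly on a compact set from one realization in a cube of side $n$ in $\mathbb R^d$. The process is repulsive with a known bound on its range, $G$ is $s$-Hölder near the set, and $\beta$ is an unknown measurable function. No stationarity, mixing or moment condition is imposed. Let $\delta$ bound the oscillation of $\log\beta$ over the interaction range and, up to a fixed additive constant, its size. For $\delta\le1$, a kernel estimator attains the almost sure rate $\psi_n+\delta^2$, where $\psi_n=(\log n/n^d)^{s/(2s+d)}$. If $G$ is also positive near the set and has a Hölder soft core, with $0<G(0)<1$, a second estimator attains
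$$\psi_n+\min(\delta,\delta^2)\Big(\frac1{\sqrt{\log n}}+\frac{\log_+(1/\delta)}{\log n}\Big)$$
without knowing $\delta$. When the set has non-empty interior and the classes are large enough, both rates are minimax, the second for all $\delta\le\sqrt{\log n}$. In particular, consistency uniformly over the soft-core class is possible exactly when $\delta=o(\sqrt{\log n})$.

**Keywords:** Gauss quadrature, inhomogeneous Gibbs point process, minimax rate, non-parametric estimation, Papangelou conditional intensity, strong uniform consistency.

## 1 Introduction

Patterns of trees, cells or particles reflect both their environment and the forces between the points. Pairwise interaction point processes describe the first effect by an activity $\beta$ and the second by an interaction function $G$ (Møller and Waagepetersen [11]). Telling the two apart from a single pattern is a classical difficulty: Bartlett [2] observed that heterogeneity and clustering can produce the same law.

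Our starting point is the paper of Morsli [12], which treats stationary repulsive processes of finite range with constant activity $\beta^\star$. It estimates $\beta^\star G$ by a ratio whose numerator smooths the isolated pairs of points. Under an Orlicz condition and with $m$ derivatives, its main result, Theorem 4.2, states for this numerator the uniform almost sure rate
$$\frac{(\log n)^{1/q}}{(b_n\sqrt n)^d}+b_n^m,\qquad 0<q<2,\tag{1.1}$$
where $b_n$ is the bandwidth. Consistency of the ratio is then deduced.

We remove stationarity and the Orlicz condition, let the activity be an unknown function, and determine the optimal rate for $G$ itself. For constant activity, the first term of (1.1) improves to $\sqrt{\log n/(nb_n)^d}$, which leads to the usual uniform rate of Stone [17]. Our main contribution is the exact order of the additional error caused by the activity. For a soft-core interaction, strong uniform consistency holds under **every measurable activity bounded away from zero and infinity**, and the optimal rate is then $(\log n)^{-1/2}$. If hard cores are allowed, no estimator is consistent uniformly over such activities. Our estimators differ from that of [12], and we use none of its results.

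Non-parametric estimation of $G$ goes back to Diggle, Gates and Stibbard [6]. Morsli [13, 14] treats mixing and isotropic processes, and isolated points were used by Coeurjolly and Morsli [5] to estimate $\beta^\star$. Ba, Coeurjolly and Cuevas-Pacheco [1] prove consistency and asymptotic normality for a series estimator. These works assume stationarity, and [1] raises a non-parametric spatially varying activity as an open direction. Berthelsen and Møller [3] give a Bayesian procedure for inhomogeneous models. Jensen, Coeurjolly and Waagepetersen [8] allow an unspecified factor common to several types of points, with a parametric interaction.

The closest analogues of our results concern Gaussian variance estimation. The term $\delta^2$ parallels the effect of a rough mean found by Wang, Brown, Cai and Levine [20]. Kotekal [9] estimates a variance under arbitrary bounded means at the optimal rate $\log\log n/\log n$. From that work we take the ideas of exploiting boundedness through statistics of growing order and of proving optimality by moment matching. Estimation by the first root of a moment statistic goes back to Lindsay [10]. We also use Besag's coding argument [4], the Hubbard–Stratonovich identity [7] and the Mayer expansion [16].

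Notation is collected in Section 2 and the assumptions in Section 3. Section 4 gives the estimators and the theorems, which are proved in Section 5.

## 2 Notation and basic tools

We write $o$ for the origin, $B(u,r)$ for a closed Euclidean ball, $\#x$ for the number of points of a configuration $x$, and $x_D=x\cap D$. The symbol $\sum^{\ne}$ denotes a sum over ordered pairs of distinct points. For a bounded Borel set $D$, let $\mu_D$ be the measure on finite subsets of $D$ given by
$$\int F\,d\mu_D=\sum_{j\ge0}\frac1{j!}\int_{D^j}F(\{u_1,\dots,u_j\})\,du_1\cdots du_j .$$

A point process $X$ is Gibbs with Papangelou conditional intensity $\lambda$ if the Georgii–Nguyen–Zessin formula
$$E\sum_{u\in X}F(u,X\setminus u)=E\int F(u,X)\lambda(u,X)\,du\tag{2.1}$$
holds for all measurable $F\ge0$. Equivalently [15], for every bounded $D$, the conditional $\mu_D$-density of $X_D$ given $X_{D^c}$ is proportional, at $\{u_1,\dots,u_j\}$, to
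$$\prod_{l=1}^j\lambda\big(u_l,X_{D^c}\cup\{u_1,\dots,u_{l-1}\}\big).\tag{2.2}$$

## 3 Model

We observe in $\Lambda_n=[-n/2,n/2]^d$ a Gibbs process with
$$\lambda(u,x)=\beta(u)\prod_{v\in x\setminus u}G(v-u).\tag{3.1}$$
Here $\beta\ge0$ is measurable and locally bounded, and $G=e^{-g}:\mathbb R^d\to[0,1]$ is measurable and even. A known bound on the range serves as the unit of length, so that $G(t)=1$ for $\|t\|>1$.

Fix a compact set $T_0\subset B(o,1)$ and constants $a\ge0$, $s,L>0$, $r\in(0,1/2]$ and $\kappa\in(0,1/2)$. Put
$$\|f\|_{T_0}=\sup_{T_0}|f|,\qquad U=\{t:\operatorname{dist}(t,T_0)<r\},\qquad \ell=\lceil s\rceil-1,\qquad\alpha=s\wedge1 .$$

**Condition $H(s)$.** On $U$, the derivatives of $G$ up to order $\ell$ exist and are bounded by $L$. Those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

**Condition $S$ (soft core).** We have $G\ge\kappa$ on $U\cup B(o,r)$. For $t\in B(o,r)$, we have $G(t)\le1-\kappa$ and $|G(t)-G(o)|\le L\|t\|^\alpha$.

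**Condition $A(n,\delta)$.** For all $u,v\in\Lambda_n$ with $\|u-v\|\le1$,
$$|\log\beta(u)|\le a+\delta,\qquad|\log\beta(u)-\log\beta(v)|\le\delta .$$

Let $\mathcal G$ be the class of functions $G$ satisfying $H(s)$, and let $\mathcal S\subset\mathcal G$ consist of those that also satisfy $S$. We write $\mathcal P_n(\mathcal G,\delta)$ for the set of laws of all Gibbs processes (3.1) with $G\in\mathcal G$ and $\beta$ satisfying $A(n,\delta)$, and define $\mathcal P_n(\mathcal S,\delta)$ likewise. Uniqueness of the Gibbs measure is not assumed.

The activity may vanish outside $\Lambda_n$. This gives the usual finite model on the window, whose law we denote by $P_{G,\beta}$. The lower bounds are proved with these finite models.

Positive constants $c,C$, and the meaning of "large $n$", depend only on $d,T_0,a,s,L,r,\kappa$ and the functions $K,\varphi$ below. The estimators may depend on the same quantities. We do not optimize constants.

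## 4 Main results

We cut the observation into blocks
$$Y_i=(X-i)\cap B(o,7),\qquad i\in I_n=\{i\in15\mathbb Z^d:B(i,7)\subset\Lambda_n\}.$$

**Condition $K(s)$.** The kernel $K$ is Lipschitz, is supported in $B(o,1)$ and has integral one. Its moments of orders $1,\dots,\ell$ vanish. It may take negative values.

Fix such a kernel, a $C^\infty$ probability density $\varphi$ supported in $B(o,1)$, and $w=(5,0,\dots,0)$. For $b\in(0,r)$ and $t\in T_0$, set
$$\widehat H_n(t)=\sum_{i:\#Y_i=2}\ \sum^{\ne}_{u,v\in Y_i}\varphi(u)\,b^{-d}K\Big(\frac{v-u-t}b\Big),$$
$$\widehat F_n(t)=\sum_{i:\#Y_i=2}\ \sum^{\ne}_{u,v\in Y_i}\big[\varphi(u)\varphi(v-w)+\varphi(u-t)\varphi(v+w)-\varphi(u-w)\varphi(v+w)\big].$$
The second statistic counts pairs that do not interact. It is arranged to have the same first-order dependence on the activity as the first. Let $\widehat G_{n,b}$ be $\widehat H_n/\widehat F_n$ truncated to $[0,1]$, with value $0$ where $\widehat F_n\le0$.

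**Theorem 4.1.** *For large $n$, all $b\in(0,r)$, all $\delta\in[0,1]$ and all $P\in\mathcal P_n(\mathcal G,\delta)$, with probability at least $1-n^{-3}$,*
$$\|\widehat G_{n,b}-G\|_{T_0}\le C\Big(\sqrt{\frac{\log n}{(nb)^d}}+b^s+\delta^2\Big).\tag{4.1}$$

From now on $b_n=(\log n/n^d)^{1/(2s+d)}$ and $\psi_n=b_n^s$. With $b=b_n$, the bound is of order $\psi_n+\delta^2$. The stationary model of [12] corresponds to $\delta=0$.

For fixed $\delta>0$, this bound does not tend to zero. To do better we replace isolated pairs by isolated clusters of $k$ points. For $\delta>0$ define
$$k_n(\delta)=\frac{\log n}{\sqrt{\log n}+\log_+(1/\delta)},\qquad\rho_n(\delta)=\psi_n+\frac{\delta\wedge\delta^2}{k_n(\delta)},$$
and let $\rho_n(0)=\psi_n$. The constants $c_0,c_1,C_0$ below are fixed in Section 5.2.

Suppose that $c_0k_n(\delta)\ge2$, and let $k$ be the largest even integer not exceeding $c_0k_n(\delta)$. Put
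$$\tau=\sinh\delta,\qquad h=c_1(k^{-1}\tanh\delta)^{2/\alpha},\qquad L_0=\log(1/\kappa).$$
For $2h<\|t\|\le2$, let $N_j(t)$ count the blocks consisting of $k-j$ points in $B(o,h)$, $j$ points in $B(t,h)$, and no other point. Define
$$S_t(x)=\sum_{j=0}^k(-1)^je^{-x(j-k/2)^2}N_j(t)-(4\tau)^kN_{k/2}(t).\tag{4.2}$$
We estimate $\gamma(t)=g(t)-g(o)$ by
$$\widehat\gamma(t)=\min\{x\in[-L_0,L_0]:S_t(x)\le0\},$$
with $\widehat\gamma(t)=0$ if this set is empty or if $\|t\|\le2h$.

The idea is that the labels recording which ball contains each point nearly follow a Curie–Weiss model. Its coupling is determined by $\gamma(t)$, and its external field is bounded by $\delta$. The weights in (4.2) subtract $x$ from $\gamma(t)$. A positive remainder acts as an unbounded Gaussian field, which the product of many labels detects.

Let $t_\infty=(2,0,\dots,0)$, so that $g(t)=\gamma(t)-\gamma(t_\infty)$. Choose an $h$-net $T_h\subset T_0$ with at most $Ch^{-d}$ points. For $t\in T_0$, let $t'$ be a nearest point of $T_h$ and set
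$$\widehat G_n^{\delta}(t)=1\wedge\exp\big(\widehat\gamma(t_\infty)-\widehat\gamma(t')\big).$$
If $c_0k_n(\delta)<2$, set $\widehat G_n^\delta=\widehat G_{n,b_n}$ instead.

Finally we select $\delta$ by Lepski's method. Let $\Delta_n=\{2^jn^{-d}:j\ge0\}\cap(0,c_0\sqrt{\log n}\,]$. Let $\hat\delta$ be the smallest $\delta\in\Delta_n$ such that
$$\|\widehat G_n^\delta-\widehat G_n^{\delta'}\|_{T_0}\le2C_0\rho_n(\delta')\quad\text{for all }\delta'\in\Delta_n\text{ with }\delta'\ge\delta,$$
and put $\widetilde G_n=\widehat G_n^{\hat\delta}$.

**Theorem 4.2.** *For large $n$, all $\delta\ge0$ and all $P\in\mathcal P_n(\mathcal S,\delta)$, with probability at least $1-n^{-2}$,*
$$\|\widetilde G_n-G\|_{T_0}\le C\rho_n(\delta).$$

The next theorem shows that neither rate can be improved.

**Theorem 4.3.** *Assume that $T_0$ has non-empty interior, and that $L$ is large enough and $\kappa$ small enough in terms of $d,s,T_0$. Then, for large $n$,*
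$$\inf_{\widehat G}\sup_{P\in\mathcal P_n(\mathcal G,\delta)}P\big(\|\widehat G-G\|_{T_0}\ge c(\psi_n+\delta^2)\big)\ge\tfrac13\qquad(0\le\delta\le1),$$
$$\inf_{\widehat G}\sup_{P\in\mathcal P_n(\mathcal S,\delta)}P\big(\|\widehat G-G\|_{T_0}\ge c\rho_n(\delta)\big)\ge\tfrac13\qquad(0\le\delta\le\sqrt{\log n}).$$
*The infima are over all estimators based on $X_{\Lambda_n}$.*

**Corollary 1.** *Let $X$ be a Gibbs process (3.1) whose activity satisfies $A(n,\delta_n)$ for every $n$.*

1. *If $G\in\mathcal G$ and $\delta_n\le1$, then $\|\widehat G_{n,b_n}-G\|_{T_0}=O_{a.s.}(\psi_n+\delta_n^2)$.*
2. *If $G\in\mathcal S$, then $\|\widetilde G_n-G\|_{T_0}=O_{a.s.}(\rho_n(\delta_n))$. This is $O_{a.s.}((\log n)^{-1/2})$ when $\log\beta$ is bounded, and it tends to zero whenever $\sup_{\Lambda_n}|\log\beta|=o(\sqrt{\log n})$.*

**Corollary 2.** *Make the assumptions of Theorem 4.3.*

1. *Estimators consistent uniformly over $\mathcal P_n(\mathcal S,\delta_n)$ exist if and only if $\delta_n=o(\sqrt{\log n})$. For $\mathcal P_n(\mathcal G,\delta_n)$, they exist if and only if $\delta_n\to0$.*
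2. *Fix $\alpha_0\in(0,1]$. Suppose that $\beta(u)=\beta_0(u/n)$ on $\Lambda_n$, where $\log\beta_0$ is unknown, bounded by $1$ and $\alpha_0$-Hölder with constant $1$. Then the minimax rate over either $\mathcal G$ or $\mathcal S$ is $\psi_n+n^{-2\alpha_0}$.*

## 5 Proofs

For a bounded Borel set $D$, put
$$Z(D;j)=\frac1{j!}\int_{D^j}\prod_l\beta(u_l)\prod_{l<l'}G(u_l-u_{l'})\,du,\qquad Z(D)=\sum_{j\ge0}Z(D;j)\ge1 .$$
Since $G\le1$, formula (2.2) and the $j$-fold iteration of (2.1) give
$$P(X_D=\emptyset\mid X_{D^c})\ge1/Z(D),\qquad P(\#X_D\ge j)\le E\binom{\#X_D}j\le Z(D;j).\tag{5.1}$$

Assume $A(n,\delta)$, and let $D\subset\Lambda_n$ lie in a cube of side $14$. Then $Z(D)\le\exp(14^de^{a+\delta})$. Under Condition $S$ we have more. Split the cube into a fixed number $M$ of cells of diameter at most $r$. Among any $j$ points, at least $(j^2/M-j)/2$ pairs share a cell, and $G\le1-\kappa$ on each of these pairs. Hence
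$$Z(D;j)\le e^{C(1+\delta)j-cj^2}/j!,\qquad Z(D)\le e^{C(1+\delta)^2}.\tag{5.2}$$

Let $\mathcal F$ be generated by the points outside $\bigcup_{i\in I_n}B(i,6)$. Call $i$ *free* if $X$ has no point in $B(i,7)\setminus B(i,6)$. This event belongs to $\mathcal F$. Write $Z_i=Z(B(i,6))$, and note that $cn^d\le\#I_n\le n^d$ for large $n$.

**Lemma 1.** *Given $\mathcal F$, the blocks $Y_i$ are independent. For free $i$, the conditional $\mu_{B(o,6)}$-density of $Y_i$ is*
$$x\mapsto Z_i^{-1}\prod_{u\in x}\beta(i+u)\prod_{\{u,v\}\subset x}G(u-v).$$
*If $Z(B(i,7))\le\bar Z$ for all $i$, then at least $\#I_n/(2\bar Z)$ indices are free, except with probability at most $\exp(-\#I_n/(8\bar Z))$.*

*Proof.* The balls $B(i,6)$ are at mutual distance greater than $1$, so (2.2) factorizes over them. For free $i$, no outside point interacts with $B(i,6)$, which gives the density.

The balls $B(i,7)$ are disjoint. Applying (5.1) to them successively shows that the number of empty ones stochastically dominates a binomial variable with parameters $\#I_n$ and $1/\bar Z$. Each empty ball gives a free index, and Chernoff's bound concludes. ∎

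### 5.1 Proof of Theorem 4.1

Let $\epsilon$ be the bracket in (4.1). Both $G$ and its estimator take values in $[0,1]$, so we may assume that $\epsilon$ is smaller than a suitable constant. Then $b\ge1/n$ and $\delta$ is small.

A block contributing to $\widehat H_n$ or $\widehat F_n$ has both of its points in $B(o,6)$, so it is free. Put $W_i=\beta(i)^2/Z_i$ and $W=\sum_{i\text{ free}}W_i$. By Lemma 1, $W\ge cn^d$ except with probability $e^{-cn^d}$.

*Conditional means.* On $B(o,6)$ write $\beta(i+u)=\beta(i)(1+\eta_i(u))$, where $|\eta_i|\le C\delta$. For $\|y\|\le5$ set
$$\bar\eta_i(y)=\int\varphi(u-y)\eta_i(u)\,du,\qquad\Phi_i(y)=1+\bar\eta_i(o)+\bar\eta_i(y).$$
Derivatives of $\Phi_i$ fall on $\varphi$, so those of order at most $\ell+1$ are bounded by $C$. Lemma 1, Taylor's formula for $G\Phi_i$ and Condition $K(s)$ give
$$\begin{aligned}E[\widehat H_n(t)\mid\mathcal F]&=\sum_{i\text{ free}}W_i\Big[\int K(z)(G\Phi_i)(t+bz)\,dz+O(\delta^2)\Big]\\&=\sum_{i\text{ free}}W_i\big[G(t)\Phi_i(t)+O(b^s+\delta^2)\big].\end{aligned}$$
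On the support of each product in $\widehat F_n$ we have $G(v-u)=1$. A free block therefore contributes to $E[\widehat F_n(t)\mid\mathcal F]$ the weight $W_i$ times
$$(1+\bar\eta_i(o))(1+\bar\eta_i(w))+(1+\bar\eta_i(t))(1+\bar\eta_i(-w))-(1+\bar\eta_i(w))(1+\bar\eta_i(-w)),$$
which equals $\Phi_i(t)+O(\delta^2)$. Thus, uniformly on $T_0$,
$$E[\widehat H_n-G\widehat F_n\mid\mathcal F]=O\big(W(b^s+\delta^2)\big),\qquad E[\widehat F_n\mid\mathcal F]=W(1+O(\delta)).\tag{5.3}$$

*Fluctuations.* In either statistic, the contribution of a block is bounded by $Cb^{-d}$. Its conditional second moment is also at most $Cb^{-d}$, because the density in Lemma 1 is bounded on two-point configurations.

Apply Bernstein's inequality given $\mathcal F$, with a union bound over a net of $T_0$ of mesh $n^{-2d-1}$. With probability at least $1-n^{-4}$, both statistics are within $Cn^d\sqrt{\log n/(nb)^d}$ of their conditional means on the net. The statistics and their conditional means are Lipschitz in $t$ with constant $Cn^db^{-d-1}\le Cn^{2d+1}$, so this bound extends to $T_0$.

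With (5.3) we obtain $\widehat F_n\ge W/2$ and $|\widehat H_n-G\widehat F_n|\le CW\epsilon$ on $T_0$. This proves (4.1). ∎

*Remark.* If $\beta\equiv\beta^\star$, the statistic $\sum_{i:\#Y_i=1}\sum_{u\in Y_i}\varphi(u)$ has conditional mean $W/\beta^\star$. Dividing $\widehat H_n$ by it estimates the target $\beta^\star G$ of [12]. The same proof gives the rate (4.1) with $\delta=0$, whenever this rate tends to zero.

### 5.2 Proof of Theorem 4.2

The following lemma locates the change of sign of the conditional mean of (4.2).

**Lemma 2.** *Let $k\ge2$ be even, $\delta>0$, $\tau=\sinh\delta$ and $\omega=\tanh^2\delta/(2k^2)$. Let $\nu$ be a measure on a disjoint union $B_+\cup B_-$, with $\nu(B_\pm)=e^{\pm y}/2$ and $|y|\le\delta$. Put $\sigma=\pm1$ on $B_\pm$. For a measurable $f$ with $|f|\le\omega$, set*
$$\bar\sigma=\sum_{l=1}^k\sigma(u_l),\qquad\Pi=\prod_{l<l'}\big(1+f(u_l,u_{l'})\big),$$
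$$D(\varepsilon)=\int\Big[e^{\varepsilon\bar\sigma^2/4}\prod_l\sigma(u_l)-(4\tau)^k\mathbf 1\{\bar\sigma=0\}\Big]\Pi\,d\nu^{\otimes k}.$$
*Then $D(0)\le-\tau^k$, and $D(\varepsilon)\ge\tau^k$ for all $\varepsilon\ge\varepsilon_0:=7200(\delta\wedge\delta^2)/k$.*

*Proof.* For real $x$, let
$$\Psi(x)=\int e^{x\bar\sigma}\prod_l\sigma(u_l)\,\Pi\,d\nu^{\otimes k},\qquad\bar x=|x+y|\vee\delta .$$
Expand $\Pi$ as a sum over graphs on $\{1,\dots,k\}$. The empty graph contributes $\sinh^k(x+y)$. A graph with $p$ edges has $j\le2p$ non-isolated vertices. Integrating out the isolated ones, and using $\cosh\bar x\le\coth\delta\,\sinh\bar x$, bounds the absolute value of its contribution by
$$\omega^p\cosh^j(x+y)\,|\sinh(x+y)|^{k-j}\le(\omega\coth^2\delta)^p\sinh^k\bar x .$$
The sum of $(\omega\coth^2\delta)^p=(2k^2)^{-p}$ over non-empty graphs is at most $e^{1/4}-1<1/2$. Since $k$ is even, it follows that
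$$\Psi(0)\le\tfrac32\tau^k,\qquad\Psi(x)\ge\tfrac12\sinh^k(x+y)-\tfrac12\tau^k.\tag{5.4}$$

Next, $1/2\le\Pi\le3/2$, and $\nu^{\otimes k}(\bar\sigma=0)=2^{-k}\binom k{k/2}$ lies in $[2^{1-k},1/2]$. Hence $V:=\int\mathbf 1\{\bar\sigma=0\}\Pi\,d\nu^{\otimes k}$ lies in $[2^{-k},1]$. Therefore
$$D(0)=\Psi(0)-(4\tau)^kV\le(\tfrac32-2^k)\tau^k\le-\tau^k .$$

Now let $\varepsilon\ge\varepsilon_0$ and $\xi\sim N(0,\varepsilon/2)$. As $Ee^{\xi\bar\sigma}=e^{\varepsilon\bar\sigma^2/4}$, we have $D(\varepsilon)=E\Psi(\xi)-(4\tau)^kV$. A standard normal variable $N$ satisfies $P(|N|\ge z)\ge e^{-z^2}/2$ for $z\ge0$, so
$$P(|\xi|\ge60\delta)\ge\tfrac12e^{-7200\delta^2/\varepsilon}\ge\tfrac12e^{-k(\delta\vee1)} .$$
Also $\sinh(60\delta)\ge30\sinh(2\delta)\ge30e^\delta\tau\ge10e^{\delta\vee1}\tau$. The function $\sinh^k$ is even and convex, and $\xi$ is symmetric, so
$$E\sinh^k(\xi+y)\ge E\sinh^k\xi\ge\tfrac12(10\tau)^k .$$
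By (5.4), $D(\varepsilon)\ge(10^k/4-1/2-4^k)\tau^k\ge\tau^k$. ∎

Conditions $H(s)$ and $S$ give $|G(t+z)/G(t)-1|\le C\|z\|^\alpha$ for $t\in T_0\cup\{o,t_\infty\}$ and $\|z\|<r$. We fix $c_1$ so small that $2h<r$ and
$$|G(t+z)/G(t)-1|\le\omega\qquad\text{for these }t\text{ and }\|z\|\le2h.\tag{5.5}$$

**Lemma 3.** *There are $c_0\in(0,1]$ and $C_0$ such that, for large $n$, all $\delta\in\Delta_n$ and all $P\in\mathcal P_n(\mathcal S,\delta)$,*
$$P\big(\|\widehat G_n^\delta-G\|_{T_0}>C_0\rho_n(\delta)\big)\le n^{-3}.$$

*Proof.* If $c_0k_n(\delta)<2$ and $n$ is large, then $\delta<1$ and $\psi_n+\delta^2\le(2/c_0)\rho_n(\delta)$. Theorem 4.1 covers this case. Assume from now on that $c_0k_n(\delta)\ge2$.

*Conditional mean.* Fix $t\in T_h\cup\{t_\infty\}$ with $\|t\|>2h$. Put $B_+=B(o,h)$, $B_-=B(t,h)$ and $\gamma=\gamma(t)\in[-L_0,L_0]$. Define $m_i$ and $y_i$ by
$$\int_{B_\pm}\beta(i+u)\,du=m_ie^{\pm y_i}.$$
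As $\|t\|\le2$, Condition $A(n,\delta)$ gives $|y_i|\le\delta$ and $m_i\ge ce^{-\delta}h^d$. By (5.5), for $u,v\in B_+\cup B_-$,
$$G(u-v)=G(o)\,e^{-\gamma\mathbf 1\{\sigma(u)\ne\sigma(v)\}}\big(1+f(u,v)\big),\qquad|f|\le\omega .$$
If $j$ of the $k$ points lie in $B_-$, then $\prod_l\sigma(u_l)=(-1)^j$ and $(j-k/2)^2=\bar\sigma^2/4$. The number of pairs with different labels is $(k^2-\bar\sigma^2)/4$. Only free blocks contribute to $N_j(t)$, so Lemma 1 yields
$$E[S_t(x)\mid\mathcal F]=\sum_{i\text{ free}}W_iD_i(\gamma-x),\qquad W_i=\frac{(2m_i)^kG(o)^{k(k-1)/2}e^{-\gamma k^2/4}}{k!\,Z_i}.\tag{5.6}$$
Here $D_i$ is the function of Lemma 2 for $\nu(du)=\beta(i+u)\,du/(2m_i)$.

*Fluctuations.* Put $\Theta=k^2+\delta^2+k\log_+(1/\delta)$. Then $4\le\Theta\le3c_0\log n$ and $k\log(1/h)\le C\Theta$. Using (5.2) and $\delta\le\tau\le e^\delta$, each of the following is at most $e^{C\Theta}$, with $C$ independent of $c_0$:

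- the numbers $Z(B(i,7))$ and $(W_i\tau^k)^{-1}$;
- the sum of the absolute values of the coefficients in (4.2), for $|x|\le L_0$;
- the number of pairs $(j,t)$ in use.

Fix $c_0$ so small that $e^{C\Theta}\le n^{1/20}$. By Lemma 1, except with probability $\exp(-cn^{d-1/20})$, we have for every $t$ in use
$$\sum_{i\text{ free}}W_i\tau^k\ge cn^{d-1/10}.$$
By Hoeffding's inequality given $\mathcal F$, except with probability $2n^{1/20}\exp(-2n^{d/3})$, every $N_j(t)$ is within $n^{2d/3}$ of its conditional mean. For large $n$, both events hold with probability at least $1-n^{-3}$, and on them
$$\sup_{|x|\le L_0}\big|S_t(x)-E[S_t(x)\mid\mathcal F]\big|\le n^{2d/3+1/20}<\sum_{i\text{ free}}W_i\tau^k .$$

*Conclusion.* By (5.6) and Lemma 2, $S_t(\gamma)<0$, while $S_t(x)>0$ for $-L_0\le x\le\gamma-\varepsilon_0$. Hence $|\widehat\gamma(t)-\gamma(t)|\le\varepsilon_0$.

By (5.5), setting $\widehat\gamma(t)=0$ for $\|t\|\le2h$ costs at most $2\omega$, and so does replacing $g(t)$ by $g(t')$. We have $2\omega\le\varepsilon_0$, and $x\mapsto1\wedge e^{-x}$ is 1-Lipschitz. Thus $\|\widehat G_n^\delta-G\|_{T_0}\le3\varepsilon_0$. Since $k\ge c_0k_n(\delta)/2$, the lemma follows. ∎

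We now prove the theorem. For large $n$, the function $\rho_n$ is non-decreasing, $\rho_n(2\delta)\le4\rho_n(\delta)$, and $\rho_n(n^{-d})\le2\psi_n$. If $\delta>\max\Delta_n$, then $\rho_n(\delta)\ge c_0/2$ and the claim is trivial.

Otherwise let $\delta_*$ be the smallest element of $\Delta_n$ with $\delta_*\ge\delta$, so that $\rho_n(\delta_*)\le4\rho_n(\delta)$. The classes $\mathcal P_n(\mathcal S,\delta)$ increase with $\delta$, and $\#\Delta_n\le C\log n$. So, with probability at least $1-n^{-2}$, the bound of Lemma 3 holds at every $\delta'\ge\delta_*$ in $\Delta_n$. On this event $\hat\delta\le\delta_*$, and
$$\|\widetilde G_n-G\|_{T_0}\le\|\widehat G_n^{\hat\delta}-\widehat G_n^{\delta_*}\|_{T_0}+\|\widehat G_n^{\delta_*}-G\|_{T_0}\le3C_0\rho_n(\delta_*)\le12C_0\rho_n(\delta).\qquad∎$$

### 5.3 Proof of Theorem 4.3

We shall hide a change of interaction in a bounded random activity. Lemma 4 splits the change into terms of rank one, and Lemma 5 treats a single term. Let $Q=[-3,3]^d$.

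**Lemma 4.** *Let $f$ be even, $C^\infty$ and supported in $B(o,1)$. There are real numbers $a_p$ with $\sum_p|a_p|^{1/2}<\infty$, and functions $\chi_p:\mathbb R^d\to[-1,1]$ vanishing outside $Q$, such that*
$$f(u-v)=\sum_{z\in\mathbb Z^d}\sum_pa_p\,\chi_p(u-z)\chi_p(v-z).\tag{5.7}$$
*The $\chi_p$ can be chosen to be all 1-Lipschitz, or to be all indicators of Borel sets.*

*Proof.* Take a smooth $\vartheta_1$ supported in $(-1,1)^d$ whose integer translates sum to one. The function
$$F(u,v)=\tfrac12\big(\vartheta_1(u)+\vartheta_1(v)\big)f(u-v)$$
is smooth, symmetric and supported in $[-2,2]^{2d}$, and $\sum_zF(u-z,v-z)=f(u-v)$.

Expand $F$ in a real Fourier series on $Q\times Q$. Multiply by $\vartheta_2(u)\vartheta_2(v)$, where $\vartheta_2$ is smooth, supported in $Q$ and equal to one on $[-2,2]^d$. This writes $F$ as a series of products $\chi(u)\chi'(v)$. Normalizing the factors to be bounded by one and 1-Lipschitz costs a polynomial in the frequency. The Fourier coefficients decay faster than any power, so the square roots of the new coefficients are summable.

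Write $[\chi]$ for the kernel $\chi(u)\chi(v)$. Since $F$ is symmetric, each product may be replaced by its symmetrization, which is $[(\chi+\chi')/2]-[(\chi-\chi')/2]$. This gives the Lipschitz version.

For the other version, expand the positive and negative parts of $\chi_p$ in base two:
$$\chi_p=\sum_{j\ge1}2^{-j}(\mathbf 1_{A_j}-\mathbf 1_{A'_j}),\qquad A_j,A'_j\subset Q .$$
Then $[\chi_p]$ is a series of products $\mathbf 1_A(u)\mathbf 1_B(v)$ with coefficients $\pm2^{-j-j'}$. The square roots of their absolute values have a finite sum independent of $p$. The symmetrization of such a product is
$$\tfrac12\big([\mathbf 1_{A\cup B}]+[\mathbf 1_{A\cap B}]-[\mathbf 1_{A\setminus B}]-[\mathbf 1_{B\setminus A}]\big).\qquad∎$$

We recall Gauss quadrature [18]. Let $Y$ have a positive density on an open interval $I$ and finite moments of all orders. For each $m\ge1$ there is a variable $Y^*$ taking $m$ values in $I$ with the following properties:

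- $Y^*$ and $Y$ have the same moments up to order $2m-1$.
- $EF(Y^*)\le EF(Y)$ for every smooth $F$ with $F^{(2m)}\ge0$ on $I$.
- Each value of $Y^*$ equals $E[YP(Y)^2]/E[P(Y)^2]$ for a non-zero polynomial $P$ of degree less than $m$.

The last property follows from the first by taking $P$ to vanish at the other values.

**Lemma 5.** *Let $q>0$, let $m\ge1$ be an integer, and put $R=2(\sqrt{qm}+qm)$. Let $\chi:\mathbb R^d\to[-1,1]$ be an indicator or a 1-Lipschitz function. There is a random function $\zeta$ with $|\zeta|\le R|\chi|$ such that, for every finite configuration $x$,*
$$E\exp\Big(\sum_{u\in x}\zeta(u)\Big)=(1-\theta(x))\exp\Big(q\sum_{\{u,v\}\subset x}\chi(u)\chi(v)\Big),$$
*where:*

*(a) in the indicator case, $\theta(x)=0$ whenever $\sum_{u\in x}\chi(u)\le m$;*

*(b) in the Lipschitz case, $\zeta$ is $R$-Lipschitz and $0\le\theta(x)\le q^m\big(\sum_{u\in x}\chi(u)\big)^{2m}$.*

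*Proof.* Let $N$ be standard normal, and let $\|\cdot\|_2$ be the $L^2$ norm for its law.

(a) The variable $Y=e^{\sqrt qN-q/2}$ has moments $EY^j=e^{qj(j-1)/2}$. So $\zeta=\chi\log Y^*$ satisfies the identity with the stated property of $\theta$. It remains to show that $|\log Y^*|\le R$.

Let $\lambda_j=j\sqrt q$, and let $V_j$ be the span of the functions $x\mapsto e^{\lambda_lx}$ with $j\le l<m$. Write $\partial$ for differentiation. We claim that, with $i=m-1-j$,
$$\|(\partial-\lambda_j)p\|_2\le(\sqrt i+i\sqrt q)\|p\|_2\qquad(p\in V_j).\tag{5.8}$$
For $i=0$ the left side vanishes. For $i\ge1$, put $p_1=(\partial-\lambda_j)p\in V_{j+1}$ and $p_2=(\partial-\lambda_j)p_1$. By induction and the triangle inequality,
$$\|p_2\|_2\le(\sqrt{i-1}+i\sqrt q)\|p_1\|_2 .$$
The Gaussian adjoint $\partial^*=x-\partial$ satisfies $\partial\partial^*-\partial^*\partial=1$. Hence $\|(\partial^*-\lambda_j)p_1\|_2^2=\|p_2\|_2^2+\|p_1\|_2^2$, and
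$$\|p_1\|_2^2=\langle p,(\partial^*-\lambda_j)p_1\rangle\le\|p\|_2\|p_1\|_2\sqrt{(\sqrt{i-1}+i\sqrt q)^2+1}\le(\sqrt i+i\sqrt q)\|p\|_2\|p_1\|_2 .$$
This proves (5.8).

Thus $\partial$ has norm at most $\sqrt m+m\sqrt q$ on $V_0$, and the translations $e^{\pm\sqrt q\,\partial}$ have norm at most $e^{R/2}$ there. Each value of $Y^*$ has the form
$$\frac{E[Yp(N)^2]}{E[p(N)^2]}=\frac{\|p(\cdot+\sqrt q)\|_2^2}{\|p\|_2^2}\qquad\text{with }p\in V_0,$$
so it lies in $[e^{-R},e^R]$.

(b) For a polynomial $P$ of degree less than $m$, the Hermite expansion gives $\|P'\|_2\le\sqrt m\|P\|_2$. Since $E[NP(N)^2]=2E[P(N)P'(N)]$, we get $|N^*|\le2\sqrt m$. So $\zeta=\sqrt qN^*\chi-q\chi^2/2$ has the required size and Lipschitz constant.

With $y=\sqrt q\sum_{u\in x}\chi(u)$, the identity holds with $1-\theta(x)=e^{-y^2/2}Ee^{yN^*}$. The quadrature inequality gives $\theta\ge0$. The exponential dominates its Taylor polynomial of degree $2m-1$, so
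$$Ee^{yN^*}\ge\sum_{j<m}\frac{(y^2/2)^j}{j!}\ge e^{y^2/2}(1-y^{2m}).\qquad∎$$

We turn to the theorem. Choose a closed ball $B_0$ in the interior of $T_0$, with centre $t_0$ and disjoint from $-B_0$. Let $\vartheta:\mathbb R^d\to[0,1]$ be smooth, even, supported in $B(o,1)$ and equal to one on $B(o,1/2)$. Put
$$G_{\rm soft}=1-2\kappa\vartheta,\qquad G_{\rm hard}=1-\vartheta(\cdot/\|t_0\|).$$
Take $L$ large and $\kappa$ small. For every even smooth $f\ge0$ supported in $B(o,1)$ with small enough $s$-Hölder norm, we then have
$$G_{\rm hard}e^{-f}\in\mathcal G,\qquad G_{\rm soft}e^{-f}\in\mathcal S,\qquad\int(1-G_{\rm soft}e^{-f})\le\tfrac12.\tag{5.9}$$
It suffices to prove the lower bound separately for the two terms of each rate.

**The term $\psi_n$.** Take $\beta=\mathbf 1_{\Lambda_n}$. We use two published results.

- *Poincaré inequality (Wu [21]).* If $0\le G\le1$ and $\int(1-G)<1$, then under $P_{G,\beta}$ every square integrable $F$ satisfies
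$$\Big(1-\int(1-G)\Big)\operatorname{Var}F\le E\int_{\Lambda_n}\lambda(u,X)\big(F(X\cup u)-F(X)\big)^2du .$$
- *Fano's inequality ([19], Theorem 2.5).* Suppose that $M+1$ parameters are at mutual distance at least $2\epsilon$, and that their laws satisfy $\mathrm{KL}(P_j\|P_0)\le(\log M)/10$. If $M$ is large, then for every estimator there is a $j$ such that the error is at least $\epsilon$ with $P_j$-probability at least $1/3$.

Choose $M\ge cb_n^{-d}$ disjoint balls $B(t_j,b_n)\subset B_0$. Set $f_0=0$ and, for $1\le j\le M$,
$$f_j(t)=c_2b_n^s\big[\vartheta((t-t_j)/b_n)+\vartheta((t+t_j)/b_n)\big].$$
For small $c_2$, the functions $G_{\rm soft}e^{-f_j}$ belong to $\mathcal S$ and are at mutual distance at least $cc_2\psi_n$. Let $P_j$ be the corresponding laws.

Put $F(x)=\sum_{\{u,v\}\subset x}f_j(u-v)$, and let $\operatorname{Var}_y$ refer to the interaction $G_{\rm soft}e^{-yf_j}$, for $0\le y\le1$. These laws form an exponential family with statistic $F$. Their conditional intensities are at most one, and so are their product densities, by (2.1). Hence (5.9) and the Poincaré inequality give
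$$\mathrm{KL}(P_j\|P_0)=\int_0^1y\operatorname{Var}_yF\,dy\le2n^d\Big[\int f_j^2+\Big(\int f_j\Big)^2\Big]\le Cc_2^2\log n .$$
For small $c_2$ this is at most $(\log M)/10$. This proves the lower bound $c\psi_n$ for both classes and every $\delta\ge0$.

**The term due to the activity.** If $\delta<n^{-d}$, this term is at most $\psi_n$, so assume $\delta\ge n^{-d}$. We choose a base interaction $G_*$, integers $J$ and $m$, and a version of Lemmas 4 and 5, as follows.

1. *Class $\mathcal G$, $\delta\le1$.* Take $G_*=G_{\rm hard}$. Let $J$ be a constant bounding the number of points of $Q$ that can have mutual distances greater than $\|t_0\|/2$. Take $m=J$ and use indicators.
2. *Class $\mathcal S$, $e^{-\sqrt{\log n}}<\delta\le\sqrt{\log n}$.* Take $G_*=G_{\rm soft}$ and $m=J=\lceil C_2\sqrt{\log n}\rceil$, and use indicators.
3. *Class $\mathcal S$, $n^{-d}\le\delta\le e^{-\sqrt{\log n}}$.* Take $G_*$ and $J$ as in case 2, take $m=\lceil2d\log n/\log(1/\delta)\rceil$, and use Lipschitz functions.

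In cases 2 and 3 we have $m\le Ck_n(\delta)$.

Let $\mathcal A$ be the event that every cube $z+Q$, $z\in\mathbb Z^d$, contains at most $J$ points of $X_{\Lambda_n}$. By (5.1), (5.2) and a union bound, we can fix $C_2\ge1$ so that $P(\mathcal A)\ge0.9$ for all $P\in\mathcal P_n(\mathcal S,\sqrt{\log n})$. In case 1, $\mathcal A$ has probability one whenever $G\le G_{\rm hard}$.

Fix an even smooth $f\ge0$ supported in $B(o,1)$ with $f(t_0)=1$, and decompose it by Lemma 4, discarding zero coefficients. Put
$$\varepsilon=c_3(\delta\wedge\delta^2)/m\le c_3,\qquad G^-=G_*,\qquad G^+=G_*e^{-\varepsilon f}.$$
For small $c_3$, both functions lie in the relevant class by (5.9), and $\|G^+-G^-\|_{T_0}\ge c\varepsilon$.

Let $\zeta_{z,p}$ be independent random functions given by Lemma 5 for $\chi=\chi_p(\cdot-z)$ and $q=\varepsilon|a_p|$. Denote their errors by $\theta_{z,p}$. Define
$$\beta^\pm=\mathbf 1_{\Lambda_n}\exp\Big(\sum_z\ \sum_{p:\,\pm a_p>0}\zeta_{z,p}\Big).$$
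The cubes $z+Q$ have bounded overlap, and $\sum_p|a_p|^{1/2}<\infty$. So, on $\Lambda_n$ and for small $c_3$,
$$|\log\beta^\pm|\le C(\sqrt{\varepsilon m}+\varepsilon m)\le\delta/2.\tag{5.10}$$
Thus every realization satisfies $A(n,\delta)$. In case 3, the same estimate shows that $\log\beta^\pm$ is $\delta$-Lipschitz on $\Lambda_n$.

As a prior on the activity, take the law of $\beta^\pm$ reweighted by the normalizing constant $Z(\Lambda_n)$ of $P_{G^\pm,\beta^\pm}$. The resulting mixture $\bar P^\pm$ has $\mu_{\Lambda_n}$-density proportional to
$$w^\pm(x)=E\Big[\prod_{u\in x}\beta^\pm(u)\Big]\prod_{\{u,v\}\subset x}G^\pm(u-v).$$
Split (5.7) according to the sign of $a_p$, writing $f(u-v)=F^+(u,v)-F^-(u,v)$. Then $G^+e^{\varepsilon F^+}=G^-e^{\varepsilon F^-}$. Independence, bounded convergence and Lemma 5 give
$$w^\pm(x)=w_*(x)\prod_z\prod_{p:\,\pm a_p>0}(1-\theta_{z,p}(x)),\qquad w_*(x)=\prod_{\{u,v\}\subset x}G_*(u-v)e^{\varepsilon F^-(u,v)}.$$

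On $\mathcal A$, all the $\theta_{z,p}$ vanish in cases 1 and 2. In case 3 they are non-negative, and $\varepsilon J^2\sum_p|a_p|\le C\delta^2\log n\le\delta$ for large $n$. Only $Cn^d$ cubes meet $\Lambda_n$, so on $\mathcal A$
$$\sum_{z,p}\theta_{z,p}\le Cn^d\sum_p(\varepsilon|a_p|J^2)^m\le Cn^d\delta^m\le Cn^{-d}.$$
In every case, therefore, $0.9\,w_*\le w^\pm\le w_*$ on $\mathcal A$, and $\bar P^\pm(\mathcal A)\ge0.9$.

Suppose that $\int w^+d\mu_{\Lambda_n}\ge\int w^-d\mu_{\Lambda_n}$; the other case is symmetric. Then $d\bar P^-\ge0.9\,d\bar P^+$ on $\mathcal A$, and
$$\int\min(d\bar P^+,d\bar P^-)\ge0.9\,\bar P^+(\mathcal A)\ge0.81 .$$
The two events $\{\|\widehat G-G^\pm\|_{T_0}<\|G^+-G^-\|_{T_0}/2\}$ are disjoint. So any estimator has error at least $c\varepsilon/2$ with probability at least $0.4$ under one of the mixtures, and hence under one of its components.

Finally, $\varepsilon\ge c\delta^2$ in case 1, and $\varepsilon\ge c(\delta\wedge\delta^2)/k_n(\delta)$ in cases 2 and 3. ∎

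### 5.4 Proof of Corollaries 1 and 2

Corollary 1 follows from Theorems 4.1 and 4.2 and the Borel–Cantelli lemma. For its last assertions, take $\delta_n=2\sup_{\Lambda_n}|\log\beta|$.

For the first part of Corollary 2, note that $\rho_n(\delta_n)\to0$ exactly when $\delta_n=o(\sqrt{\log n})$. Theorems 4.1 and 4.2 give sufficiency. The classes increase with $\delta$, so necessity follows from Theorem 4.3 applied to $\delta_n\wedge\sqrt{\log n}$ and to $\delta_n\wedge1$, respectively.

For the second part, apply Theorem 4.1 with $a=1$ and $\delta=n^{-\alpha_0}$ to get the upper bound. The lower bound $c\psi_n$ was proved with $\beta_0=1$. For the other term use case 3 above, where now $m=\lceil2d/\alpha_0\rceil$, so that $\varepsilon$ is of order $n^{-2\alpha_0}$. By (5.10) and the Lipschitz bound, for $u,v\in\Lambda_n$,
$$|\log\beta^\pm(u)-\log\beta^\pm(v)|\le\delta\min(1,\|u-v\|)\le\|(u-v)/n\|^{\alpha_0}.$$
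Hence the activities $\beta^\pm$ are admissible. ∎
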